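\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs,microtype}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dkl}[2]{\mathsf{KL}\bigl(#1\,\big\|\,#2\bigr)}
\newcommand{\CMI}{\mathsf{CMI}}
\newcommand{\PI}{\mathsf{PI}}
\newcommand{\Res}{\mathsf{Res}}
\newcommand{\hf}{\hat f}
\newcommand{\hT}{\hat T}
\newcommand{\stochleq}{\trianglelefteq}

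\title{Ghost Samples, Sample Compression and Differential Privacy:\\ A converse for conditional PAC-Bayes and CMI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional PAC-Bayesian and conditional mutual information (CMI) bounds let the prior see the training sample once it has been shuffled with a ghost sample. They are known to subsume ordinary PAC-Bayes, sample compression and differential privacy. We prove two converses. First, under any data distribution, every almost exchangeable prior is dominated by a weighted sum of compression scheme priors, up to a factor $4$ and for all posteriors at once. Hence the CMI of \emph{every} algorithm equals, up to a factor $4$, the least possible sum of a number of revealed training examples and the information that remains about the others. In particular, the output of an algorithm with $K$ bits of CMI can be reconstructed from $O(K)$ examples and $O(K+1)$ bits on average, whatever the sample size. The reconstruction depends on the data distribution, and we show that it must. Our second converse is distribution-free. A learner with CMI $K$ can be turned into one of comparable accuracy that publishes $O(K)$ examples on average and is differentially private for all the others, and any such learner with strong enough privacy parameters has small CMI.
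\end{abstract}

\section{Extended Introduction}\label{sec:intro}
We begin by recalling conditional generalization bounds and the known ways of making them small. We then describe our converses and compare them with earlier work. Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} contains the main lemma, the main theorem, and the applications to compression and privacy. The longer proofs are in Appendix~\ref{app:proofs}.

\paragraph{Setting}
A learning algorithm $A$ maps a sample $z\in\cZ^n$ to a distribution $A|z$ on a set $\cF$ of hypotheses. The training sample is $Z\sim\cD^n$, the output is $\hf\sim A|Z$, and $Z'\sim\cD^n$ is an independent \emph{ghost sample}. Unless we say otherwise, $\cZ$ and $\cF$ are countable. None of our constants depends on these sets, on $\cD$ or on $n$.

\paragraph{Conditional Bounds}
Ordinary PAC-Bayesian and mutual information (MI) bounds compare $A|Z$ with a prior that has not seen the data. They can be vacuous even for thresholds \citep{BMNSY18,LM20}. The remedy of \citet{Audibert04} and \citet{Catoni07} is an \emph{almost exchangeable prior} $\pi|\langle Z,Z'\rangle$. This is a distribution on $\cF$ that may depend in any way on the $n$ unordered pairs $\{Z_i,Z_i'\}$. Optimizing over such priors gives the conditional mutual information of \citet{SZ20}:
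\begin{equation}\label{eq:cmi}
\CMI_\cD(A)=\min_\pi\ \E\,\dkl{A|Z}{\pi|\langle Z,Z'\rangle}.
\end{equation}
\citet*{GSZ21} proved fast-rate generalization bounds in terms of both $\CMI_\cD(A)$ and the conditional PAC-Bayesian complexity $\E_{Z'}\dkl{A|Z}{\pi|\langle Z,Z'\rangle}$.

\paragraph{What Does the Ghost Sample Buy?}
CMI is attractive because several different properties imply that it is small. These include small MI, differential privacy, and the existence of a small sample compression scheme \citep{SZ20}. \citet[Theorem~3]{GSZ21} combine the first and the last. If a \emph{compression scheme prior} $W|z$ depends only on $k$ examples selected from $z$, then some almost exchangeable $\pi$ satisfies
\begin{equation}\label{eq:gsz}
\dkl{A|z}{\pi|\langle z,z'\rangle}\le \dkl{A|z}{W|z}+k\log(2n).
\end{equation}
All of these are sufficient conditions. An almost exchangeable prior sees all $2n$ examples, so one might expect it to be far more powerful than a prior that sees a few. Are there algorithms whose CMI is small for some entirely different reason? We show that there are not.

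\paragraph{A Converse for Priors and for CMI}
Consider a weighted sum of compression scheme priors, one for each set $T\subseteq[n]$, in which the weight of $T$ may also depend on the examples $z_T=(z_i)_{i\in T}$.

\begin{definition}[Pinned Prior]\label{def:pinned}
A \emph{pinned prior} for $\cD$ is a family $g$ of nonnegative functions $g_T(f|z_T)$, $T\subseteq[n]$, with $\sum_{T}\sum_{f}\E\, g_T(f|Z_T)\le1$. For $r\ge1$ it defines the measure
\[
G_r(f|z)=\sum_{T\subseteq[n]}r^{-|T|}\,g_T(f|z_T)\qquad(f\in\cF).
\]
\end{definition}

Thus $G_r$ charges $\log r$ for each example that it looks at, or \emph{pins}. An ordinary prior uses only $T=\emptyset$. Our main result, Theorem~\ref{th:main}, says that for every almost exchangeable prior $\pi$ there is a pinned prior such that, for all algorithms simultaneously,
\begin{equation}\label{eq:mainpre}
\dkl{A|Z}{G_4|Z}\ \stochleq\ 4\cdot\E_{Z'}\dkl{A|Z}{\pi|\langle Z,Z'\rangle}.
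\end{equation}
Here $\stochleq$ means that the inequality holds in expectation, and also with probability $1-\delta$ up to an additive $3\log(1/\delta)$. In the other direction, $G_2$ can always be replaced by an almost exchangeable prior at no cost.

For a single algorithm this has a simple meaning. Suppose that, along with $\hf$, we reveal a set $\hT\subseteq[n]$ and the examples $Z_{\hT}$. We call $\hT$ a \emph{selection}. It may be any randomized function of $(Z,\hf)$. The \emph{residual} measures how far the hidden examples then are from fresh data:
\[
\Res(\hT)=\E\,\dkl{P_{Z_{[n]\setminus\hT}\mid \hf,\hT,Z_{\hT}}}{\cD^{\,n-|\hT|}}.
\]
Define the \emph{pinned information} by $\PI^r_\cD(A)=\inf_{\hT}\bigl\{\E|\hT|\cdot\log r+\Res(\hT)\bigr\}$. The empty selection gives the ordinary mutual information $I(\hf;Z)$. We prove, for arbitrary standard Borel spaces $\cZ$ and $\cF$, that
\begin{equation}\label{eq:pipre}
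\CMI_\cD(A)\ \le\ \PI^2_\cD(A)\ \le\ 4\cdot\CMI_\cD(A).
\end{equation}
So, up to a factor $4$, \emph{CMI is mutual information with the option of giving away examples at one bit each.} However large the MI of an algorithm is, all but $O(\CMI)$ of it is due to $O(\CMI)$ individual examples. It follows that every algorithm is a sample compression scheme of expected size $O(\CMI+1)$ (Corollary~\ref{cor:compression}).

\paragraph{A Distribution-Free Converse}
Like the prior that turns a KL term into mutual information, the pinned prior in \eqref{eq:mainpre} depends on $\cD$. This cannot be avoided. There is an algorithm with CMI at most $\log 3$ for which every distribution-free compression scheme prior needs $\Omega(n)$ examples (Proposition~\ref{prop:rs}).

If we may change the algorithm, however, differential privacy can take the place of knowing $\cD$. Suppose that $A$ uses $n$ examples, and has excess risk at most $\alpha$ and CMI at most $K$ throughout a family of distributions. Theorem~\ref{th:dp} constructs from $A$ a single learner with excess risk at most $3\alpha$ that publishes at most $24K$ examples on average and is $(\varepsilon,\delta)$-differentially private for all the others. Up to logarithmic factors it uses $n/\varepsilon+K/(\alpha\varepsilon)+K/\alpha^2$ examples. Conversely, a learner on $N$ examples that publishes $k$ of them and protects the rest has CMI at most $k+N(\varepsilon^2+\delta)$. Up to constants, including a constant factor in the accuracy, the least CMI at which a problem can be learned is therefore the least number of examples whose privacy has to be given up (Corollary~\ref{cor:equiv}).

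\subsection{Related Work; Other Links between Information, Compression and Privacy}
\citet{HNKRD20} showed that CMI never exceeds MI. \citet{HDMR21} removed the logarithm from the compression bound for \emph{stable} schemes. PAC-Bayesian bounds for sample-compressed predictors appear in \citet{LaM07}. The easy halves of our equivalences are in the spirit of these results and of \eqref{eq:gsz}. \citet{ADHLR24} prove CMI lower bounds and memorization results for particular convex problems, and use the easy direction to rule out compression there. \citet{HW26} recently obtained the optimal \emph{evaluated} CMI for realizable VC learning. That quantity looks only at losses, and our converses do not concern it. We know of no earlier result that derives compression from a general CMI bound, or privacy from a CMI bound that is not close to zero.

Learnability of a \emph{class} is known to imply compression in the sense of \citet{LW86}; see \citet{MY16}, \citet{DMY16} and, for recent progress, \citet{Cai26} and \citet{Chernikov26}. Those results construct a new learner, with a size governed by the complexity of the class. Ours reproduces the output of a given algorithm, with a size governed by that algorithm's CMI.

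For binary classification, learnability with small MI is equivalent to private learnability \citep{PNG22,MSS23}, and \citet{Bun23} give quantitative reductions among privacy, replicability and perfect generalization. CMI lies outside these equivalences, since thresholds can be learned with small CMI but not privately \citep{ALMM19}. Theorem~\ref{th:dp} identifies the difference. Other relaxations of privacy that exempt some individuals or some leaked information were proposed by \citet{KRWY16} and \citet{LPR20}.

\paragraph{The Core of the Argument}
We choose the pinned prior by solving a convex problem. As with the reverse information projection \citep{Li99,GHK24}, first-order optimality bounds the expectations of a likelihood ratio. In our problem these bounds say that fixing $t$ examples cannot push the expectation above $4^t$. This is the \emph{globalness} condition from the analysis of Boolean functions, where it is known to force sensitivity to resampling; see Bourgain's appendix to \citet{Friedgut99}, \citet{KLLM24} and \citet{KLM23}. An almost exchangeable prior, on the other hand, is insensitive to resampling. Lemma~\ref{lem:main} plays these two facts against each other. It is a weighted form of the small-set expansion of global functions, for which we give a short self-contained proof.

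Splitting a distribution into fixed coordinates and nearly fresh ones is also familiar from presampling and lifting theorems \citep{Unruh07,GLMWZ16}. There the total information is assumed small. Here it may be infinite.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Additional Notation}
Appendix~\ref{app:glossary} lists the main symbols. Logarithms are natural unless a base is shown, and $A(f|z)$ is the mass that $A|z$ gives to $f$. Whenever $\cD$ is fixed and $\cZ$ is countable, we discard the points of probability zero.

For $z,z'\in\cZ^n$ and $s\in\{0,1\}^n$, let $z^s$ have $i$th entry $z_i$ if $s_i=0$ and $z_i'$ if $s_i=1$. The vector $S$ is always uniform on $\{0,1\}^n$ and independent of the data. A function of $(z,z')$ is \emph{swap-invariant} if exchanging any $z_i$ with $z_i'$ leaves it unchanged. An almost exchangeable prior is a swap-invariant map into the distributions on $\cF$. The minimum in \eqref{eq:cmi} is attained by $\pi=\E_S[A|z^S]$. It equals the mutual information between $S$ and a draw from $A|Z^S$, conditional on $(Z,Z')$.

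\subsection{KL Divergence and ESI}
For a distribution $Q$ and a finite measure $G$ on a countable set, we write $\dkl{Q}{G}=\sum_fQ(f)\log(Q(f)/G(f))$. The measure $G$ need not be normalized. Jensen's inequality gives, for every nonnegative $w$,
\begin{equation}\label{eq:jensen}
\sum_fQ(f)\log\frac{w(f)}{Q(f)}\le\log\sum_fw(f).
\end{equation}
We use the notation of exponential stochastic inequalities (ESI) from \citet{GM20}: $X\stochleq_\eta Y$ means $\E\, e^{\eta(X-Y)}\le1$. It implies that $\E[X-Y]\le0$, and that $X\le Y+\eta^{-1}\log(1/\delta)$ with probability at least $1-\delta$.

\subsection{Global Functions}
\begin{definition}[Global Function]
A function $u:\cZ^n\to[0,\infty)$ is \emph{global} if $\E[u(Z)\mid Z_T=z_T]\le4^{|T|}$ for all $T\subseteq[n]$ and all $z_T$.
\end{definition}
In particular $\E\,u\le1$ and $u\le4^n$. This is restriction-based globalness of $\sqrt u$ as in \citet{KLM23}, with a particular choice of parameters.

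\subsection{Privacy with Disclosures}
\begin{definition}[Privacy off the Disclosed Set]\label{def:dp}
Let $B$ map $z\in\cZ^N$ to a random pair $(f,T)$ with $f\in\cF$ and $T\subseteq[N]$. We say that $B$ \emph{discloses} the examples $z_T$. It is \emph{$(\varepsilon,\delta)$-private off the disclosed set} if
\[
\Prob(B(z)\in O)\le e^\varepsilon\,\Prob(B(z')\in O)+\delta
\]
whenever $z,z'$ differ only in entry $i$ and $O$ is a set of pairs $(f,T)$ with $i\notin T$.
\end{definition}
On $O$ we have $z_T=z'_T$, so the guarantee is unchanged if $z_T$ is published in full. It covers the choice of $T$ as well as that of $f$. If $T$ is always empty, it is ordinary differential privacy. As usual, the definition is of interest when $\delta\ll1/N$.

\section{Main Development}\label{sec:main}
\begin{lemma}[Main technical lemma]\label{lem:main}
Let $u$ be global, let $\varphi(z,z')$ be swap-invariant and square integrable, and put $\psi(z)=\E_{Z'}\varphi(z,Z')$. Then
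\[
\E\bigl[u(Z)^{1/4}\,\psi(Z)^2\bigr]\le\E\bigl[\varphi(Z,Z')^2\bigr].
\]
\end{lemma}
The proof is in Appendix~\ref{app:lemma}. For $u=1$ the lemma is Jensen's inequality. Its force is that $u$ may be exponentially large on a rare set. A swap-invariant function cannot concentrate on such a set, unless the set can be made likely by fixing a few examples.

\begin{theorem}\label{th:main}
Fix $n$ and $\cD$. In both parts below, the displayed inequality holds for every $z\in\cZ^n$ and every distribution $Q$ on $\cF$ for which the KL term on its right is finite.
\begin{enumerate}[label=(\alph*)]
\item For every almost exchangeable prior $\pi$ there are a pinned prior $g$ and a function $\Delta$ with $\Delta(Z)\stochleq_{1/3}0$ such that
\[
\dkl{Q}{G_4|z}\le4\cdot\E_{Z'}\dkl{Q}{\pi|\langle z,Z'\rangle}+\Delta(z).
\]
\item For every pinned prior $g$ there are an almost exchangeable prior $\pi$ and a function $\Delta$ with $\Delta(Z)\stochleq_{1}0$ such that
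\[
\E_{Z'}\dkl{Q}{\pi|\langle z,Z'\rangle}\le\dkl{Q}{G_2|z}+\Delta(z).
\]
\end{enumerate}
\end{theorem}

Part (b) extends \eqref{eq:gsz}, which corresponds to giving weight $n^{-k}$ to each $k$-tuple of indices. Part (a) is the converse. Taking expectations gives the characterization of CMI.

\begin{corollary}\label{cor:cmi}
Let $\cZ$ and $\cF$ be standard Borel spaces. For every $A$ and $\cD$,
\[
\CMI_\cD(A)\le\PI^2_\cD(A)\le\PI^4_\cD(A)\le4\cdot\CMI_\cD(A),
\]
and some selection satisfies $\E|\hT|\cdot\log4+\Res(\hT)\le4\cdot\CMI_\cD(A)$.
\end{corollary}

\begin{proof}
We treat countable spaces here and pass to the limit in Appendix~\ref{app:general}. We claim that
\begin{equation}\label{eq:variational}
\PI_\cD^r(A)=\inf_g\ \E\,\dkl{A|Z}{G_r|Z}.
\end{equation}
Describe a selection by its kernel $\sigma(T|z,f)$. Let $\Phi(\sigma,g)$ be the KL divergence of the law of $(Z,\hf,\hT)$ from the subprobability measure $\cD^n(z)\,r^{-|T|}g_T(f|z_T)$. We expand it by the chain rule in two orders.

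Conditioning on $(\hf,\hT,Z_{\hT})$ shows that $\Phi(\sigma,g)$ equals $\E|\hT|\log r+\Res(\hT)$ plus the divergence of the law of $(\hf,\hT,Z_{\hT})$ from the subprobability measure $\cD^{|T|}(z_T)g_T(f|z_T)$. The last term is nonnegative. It vanishes for the pinned prior $g_T(f|z_T)=\Prob(\hf=f,\hT=T\mid Z_T=z_T)$.

Conditioning on $(Z,\hf)$ shows that $\Phi(\sigma,g)$ equals $\E\,\dkl{A|Z}{G_r|Z}$ plus a nonnegative term. This term vanishes for $\sigma(T|z,f)\propto r^{-|T|}g_T(f|z_T)$. So both sides of \eqref{eq:variational} equal $\inf_{\sigma,g}\Phi(\sigma,g)$, and each $g$ yields a selection of cost at most $\E\,\dkl{A|Z}{G_r|Z}$.

Now put $Q=A|Z$ in Theorem~\ref{th:main} and take expectations. Part (b) and \eqref{eq:cmi} give the first inequality. The second is immediate. Part (a), applied to the minimizer in \eqref{eq:cmi}, gives a pinned prior with
\begin{equation}\label{eq:goodg}
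\E\,\dkl{A|Z}{G_4|Z}\le4\cdot\CMI_\cD(A),
\end{equation}
and hence the required selection.
\end{proof}

The factor $4$ in \eqref{eq:pipre} cannot be replaced by anything below $2$. If $A$ outputs its sample of $n$ fair bits, then $\CMI_\cD(A)=\frac n2\log2$, while every selection has $\E|\hT|\log2+\Res(\hT)=n\log2$.

\begin{example}[Thresholds]
Let $\cD$ be uniform on $[0,1]$ and let $A$ output $\max_iZ_i$, as a threshold learner might. Then $I(\hf;Z)=\infty$. Pin the largest example. The others are then i.i.d.\ uniform on $[0,\hf]$, so the residual is $(n-1)\,\E\log(1/\hf)=(n-1)/n$. Thus $\CMI_\cD(A)\le\PI^2_\cD(A)<1+\log2$.
\end{example}

We turn to the proof of the theorem.

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Part (b).} Put $\tilde\pi(f|z,z')=\E_S\sum_Tg_T(f|(z^S)_T)$ and $Y(z,z')=\sum_f\tilde\pi(f|z,z')$. Both are swap-invariant, and $\E\,Y\le1$ because $Z^S\sim\cD^n$. Let $\pi=\tilde\pi/Y$, with a fixed distribution where $Y=0$. The vector $S$ vanishes on $T$ with probability $2^{-|T|}$, so $\tilde\pi(f|z,z')\ge G_2(f|z)$. Therefore
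\[
\dkl{Q}{\pi|\langle z,z'\rangle}\le\dkl{Q}{G_2|z}+\log Y(z,z').
\]
Average over $z'$ and take $\Delta(z)=\log\E_{Z'}Y(z,Z')$.

\medskip\noindent\emph{Part (a).} Define
\[
p(f|z)=\Bigl(\E_{Z'}\sqrt{\pi(f|\langle z,Z'\rangle)}\Bigr)^2.
\]
By Jensen's inequality, $\sum_fp(f|z)\le1$ and $\E_{Z'}\log\pi(f|\langle z,Z'\rangle)\le\log p(f|z)$. Hence
\begin{equation}\label{eq:ptopi}
\dkl{Q}{p|z}\le\E_{Z'}\dkl{Q}{\pi|\langle z,Z'\rangle}.
\end{equation}
Sum and expectation may be exchanged here because $Q\log(Q/\pi)-Q+\pi\ge0$. We choose $g$ to minimize
\[
\Psi(g)=\E\sum_f\frac{p(f|Z)^{4/3}}{G_4(f|Z)^{1/3}},
\]
where ratios with $p=0$ are read as $0$.

A minimizer exists. The numbers $\cD^{|T|}(z_T)g_T(f|z_T)$ range over the subprobability vectors on a countable set. These are sequentially compact under pointwise convergence, and $\Psi$ is lower semicontinuous by Fatou's lemma. The minimum $\Psi^*$ is finite, as the choice $g_{[n]}=p$ with all other $g_T=0$ shows. In particular, the minimizer $g$ has $G_4>0$ wherever $p>0$.

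We claim that $\Psi^*\le1$, and may assume $\Psi^*>0$. Fix $f$, $T$ and $y\in\cZ^T$. Let $b$ be the pinned prior whose only nonzero value is $b_T(f|y)=1/\cD^{|T|}(y)$. For $t>0$, the family $(g+tb)/(1+t)$ is a pinned prior, and $\Psi$ is homogeneous of degree $-1/3$. Thus $\Psi(g+tb)\ge(1+t)^{-1/3}\Psi^*$, and so
\[
\frac{\Psi(g)-\Psi(g+tb)}{t}\le\frac{\Psi^*}{3}.
\]
The left side is a sum of nonnegative difference quotients. Letting $t\downarrow0$ and using Fatou's lemma gives
\[
\frac13\cdot4^{-|T|}\cdot\E\Bigl[\Bigl(\frac{p(f|Z)}{G_4(f|Z)}\Bigr)^{4/3}\Bigm| Z_T=y\Bigr]\le\frac{\Psi^*}{3}.
\]
Since $T$ and $y$ were arbitrary, the function $u_f(z)=\bigl(p(f|z)/G_4(f|z)\bigr)^{4/3}/\Psi^*$ is global for every $f$. Apply Lemma~\ref{lem:main} to $u_f$ and $\varphi=\sqrt{\pi(f|\cdot)}$, and sum over $f$:
\[
\Psi^*=(\Psi^*)^{1/4}\sum_f\E\bigl[u_f(Z)^{1/4}\,p(f|Z)\bigr]\le(\Psi^*)^{1/4}\sum_f\E\,\pi(f|\langle Z,Z'\rangle)=(\Psi^*)^{1/4}.
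\]
This proves the claim.

Finally, set $\Delta(z)=3\log\sum_fp(f|z)^{4/3}G_4(f|z)^{-1/3}$. Then $\E\, e^{\Delta(Z)/3}=\Psi^*\le1$. By \eqref{eq:jensen},
\[
\dkl{Q}{G_4|z}-4\cdot\dkl{Q}{p|z}=3\sum_fQ(f)\log\frac{p(f|z)^{4/3}G_4(f|z)^{-1/3}}{Q(f)}\le\Delta(z).
\]
Combining this with \eqref{eq:ptopi} proves (a).
\end{proof}

\subsection{Applications}
\subsubsection{Compression Schemes}
By a \emph{compression scheme for $A$ under $\cD$} we mean a compressor that maps $Z$ to a set $\hT$, the examples $Z_{\hT}$ and a bit string $\beta$, together with a reconstruction map that turns $(\hT,Z_{\hT},\beta)$ into a hypothesis. Given $Z$, this hypothesis must have law exactly $A|Z$. Both maps may depend on $\cD$.

\begin{corollary}\label{cor:compression}
Let $K=\CMI_\cD(A)/\log2$ be the CMI of $A$ in bits.
\begin{enumerate}[label=(\alph*)]
\item The algorithm $A$ can be run by first drawing $\hT$ given $Z$ and then drawing $\hf$ from a posterior $Q|(Z,\hT)$, in such a way that some family of probability distributions $W|(T,z_T)$ satisfies
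\[
\E\Bigl[|\hT|\log4+\dkl{Q|(Z,\hT)}{W|(\hT,Z_{\hT})}\Bigr]\le4\cdot\CMI_\cD(A).
\]
\item If $A$ is deterministic, it has a deterministic compression scheme under $\cD$ with $\E[2|\hT|+|\beta|]\le4K+1$. If $A$ also ignores the order of its sample, the reconstruction needs only $\beta$ and the multiset of selected examples.
\item In general, $A$ has a randomized compression scheme under $\cD$ with $\E[2|\hT|+|\beta|]\le4K+\log_2(4K+1)+5$, in which the two maps share a random seed independent of the data.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Take the selection from Corollary~\ref{cor:cmi}. Let $Q$ and $W$ be the laws of $\hf$ given $(Z,\hT)$ and given $(\hT,Z_{\hT})$. The expected KL term is then $I(\hf;Z\mid\hT,Z_{\hT})$. By the chain rule,
\[
\Res(\hT)=I(\hf;Z\mid\hT,Z_{\hT})+\E\,\dkl{P_{Z_{[n]\setminus\hT}\mid\hT,Z_{\hT}}}{\cD^{\,n-|\hT|}}\ge I(\hf;Z\mid\hT,Z_{\hT}).
\]

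(b) Let $a_T(f|z_T)=\Prob(\hf=f\mid Z_T=z_T)$ and $M(f|z)=\max_T4^{-|T|}a_T(f|z_T)$. For the pinned prior in \eqref{eq:goodg},
\[
\E\,\frac{G_4(\hf|Z)}{M(\hf|Z)}\le\sum_T\E\,\frac{g_T(\hf|Z_T)}{a_T(\hf|Z_T)}\le\sum_T\sum_f\E\,g_T(f|Z_T)\le1.
\]
By Jensen's inequality, $\E[-\log M(\hf|Z)]\le\E[-\log G_4(\hf|Z)]\le4\cdot\CMI_\cD(A)$. If $\hT$ attains the maximum in $M(\hf|Z)$, this reads
\begin{equation}\label{eq:retrain}
\E\Bigl[2|\hT|+\log_2\frac1{a_{\hT}(\hf|Z_{\hT})}\Bigr]\le4K.
\end{equation}
Let $\beta$ be the codeword of $\hf$ in a Shannon code for $a_{\hT}(\cdot|Z_{\hT})$. If $A$ ignores order, then $a_T(\cdot|z_T)$ depends only on the multiset $z_T$.

(c) We use the strong functional representation lemma of \citet{LEG18}. If $X$ and $Y$ have $I<\infty$ bits of mutual information, it provides $U$ independent of $X$ such that $Y$ is a function of $(X,U)$ and has at most $I+\log_2(I+1)+4$ bits of entropy given $U$. Apply it to the law of $(Z,\hf)$ given each of the countably many values of $(\hT,Z_{\hT})$ in (a). The seed consists of independent copies of the resulting variables $U$. Shannon coding costs at most one more bit, and concavity of the logarithm gives the bound.
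\end{proof}

Inequality \eqref{eq:retrain} says that a deterministic algorithm has, on average, at most $2K$ ``support examples.'' If we keep these, redraw all other examples and retrain, we obtain the very same hypothesis with a probability whose geometric mean is at least $2^{-4K}$.

The dependence on $\cD$ is necessary, as the following proposition shows. Its proof is in Appendix~\ref{app:rs}.

\begin{proposition}\label{prop:rs}
For all $n$ and $C$ there is a deterministic algorithm $A$ on finite spaces, with $\CMI_\cD(A)\le\log3$ for every $\cD$, that has the following property. For every family of distributions $W|(T,z_T)$ there is a $\cD$ under which all selections with $\E|\hT|\le n/12$ have $\E\,\dkl{A|Z}{W|(\hT,Z_{\hT})}\ge C$.
\end{proposition}

\subsubsection{Differential Privacy for All but a Few Examples}
Let $\ell:\cF\times\cZ\to[0,1]$ be a loss, and let $\ell(f;\cD)$ be its mean under $\cD$. The \emph{excess risk} of an algorithm is $\E\,\ell(\hf;\cD)-\inf_{f\in\cF}\ell(f;\cD)$. As in \citet{GSZ21}, the benchmark is the set $\cF$ in which the output lies. This covers proper agnostic learning, and also improper learning in the realizable case. Let $\cP$ be any family of distributions on $\cZ$.

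\begin{theorem}\label{th:dp}
Let $\alpha,\varepsilon,\delta\in(0,1)$ and $K>0$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $A$ uses $n$ examples, and has excess risk at most $\alpha$ and $\CMI_\cD(A)\le K$ for all $\cD\in\cP$. Put $\gamma=\max\bigl\{6,\bigl\lceil\log\frac{n}{\alpha\delta\min\{K,1\}}\bigr\rceil\bigr\}$. Then there is an algorithm $B$ on
\[
N=O\Bigl(\frac{n\gamma^3}{\varepsilon}+\frac{K\gamma\log\gamma}{\alpha\min\{\alpha,\varepsilon\}}\Bigr)
\]
examples that is $(\varepsilon,\delta)$-private off the disclosed set. For every $\cD\in\cP$, it has excess risk at most $3\alpha$ and discloses at most $24K$ examples in expectation.
\item If $B$ uses $N$ examples, is $(\varepsilon,\delta)$-private off the disclosed set, and discloses $k$ examples in expectation under $\cD$, then $\CMI_\cD(B)\le k+N(\varepsilon^2/4+\delta)$.
\end{enumerate}
\end{theorem}

We describe the algorithm here and analyze it in Appendix~\ref{app:dp}. Set
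\[
c=e\gamma,\qquad\kappa=\gamma\log c,\qquad\lambda=\frac{11K\kappa}{\alpha},\qquad m_0=\Bigl\lceil\frac{10c^3}{\varepsilon}\Bigr\rceil,\qquad n_V=\Bigl\lceil\lambda\max\Bigl\{\frac2\varepsilon,\frac1\alpha\Bigr\}\Bigr\rceil,
\]
and $N=nm_0+n_V$.
\begin{enumerate}
\item Put $nm_0$ examples in a table $x$ with $n$ rows of length $m_0$. The other $n_V$ examples form a validation sample $V$. Keep each cell of the table independently with probability $q=2c^3/m_0\le\varepsilon/5$.
\item A \emph{transversal} $j$ is a set consisting of one kept cell from each row. It defines a sample $x_j\in\cZ^n$. For $f\in\cF$ and a set $T$ of cells, let
\[
a(f,T)=\sum_{j\supseteq T}A(f|x_j)^{1/\gamma}.
\]
\item Output $(f,T)$ with probability proportional to
\[
w(f,T)=\bigl(c^{|T|}a(f,T)\bigr)^\gamma\,e^{-\lambda\ell(f;V)},
\]
where $\ell(f;V)$ is the average loss on $V$. If there is no transversal, output a fixed $f_0$ and $T=\emptyset$.
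\end{enumerate}
This is a Gibbs posterior, or exponential mechanism \citep{MT07}, relative to a data-dependent prior. The factor $c^{|T|}$ ensures that a cell responsible for a noticeable share of $a(f,T)$ is overwhelmingly likely to be added to $T$. It is a soft version of passing to a maximal core in the sunflower argument of \citet{ALWZ21}. The power mean in steps 2 and 3 is the one that defines the information radius of \citet{Sibson69}, and step 1 is privacy amplification by subsampling \citep{KLNRS11}.

To state the resulting equivalence, consider all algorithms, of any sample size, with excess risk at most $\alpha$ on $\cP$. Let $K^*(\alpha)$ be the infimum of $\sup_{\cD\in\cP}\CMI_\cD$ over them. Let $k^*(\alpha)$ be the infimum of those $k$ for which such algorithms can disclose at most $k$ examples in expectation on $\cP$ and be $(\varepsilon,\delta)$-private off the disclosed set, with $N(\varepsilon^2+\delta)$ arbitrarily small.

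\begin{corollary}\label{cor:equiv}
For every $(\cP,\ell,\cF)$ and every $\alpha\in(0,1)$, we have $K^*(\alpha)\le k^*(\alpha)\le24\,K^*(\alpha/3)$.
\end{corollary}
\begin{proof}
The first inequality follows from Theorem~\ref{th:dp}(b). For the second, use part (a) with $\delta=\varepsilon^2$ and let $\varepsilon\to0$. For fixed $A$ we have $N=O(\varepsilon^{-1}\log^3(1/\varepsilon))$, so $N\varepsilon^2\to0$.
\end{proof}

\begin{example}[VC Classes]
Let $\cF$ have VC dimension $d\ge1$ and let $\alpha\le1/2$. The empirical risk minimizer of \citet{SZ20}, also used in \citet[Theorem~2]{GSZ21}, has at most as many possible outputs on $2n$ given examples as $\cF$ has labelings of them. By the Sauer--Shelah lemma its CMI is at most $d\log(2en/d)$ for $n\ge d$. It reaches excess risk $\alpha/3$ with $n=O(d/\alpha^2)$. Theorem~\ref{th:dp} therefore gives a proper agnostic learner with excess risk $\alpha$ that discloses $O(d\log(1/\alpha))$ examples in expectation and protects all the others. By comparison, if the Littlestone dimension is infinite and the public examples are designated in advance, then $\Omega(1/\alpha)$ of them are necessary \citep{ABM19}.
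\end{example}

\section{Conclusion and Future Work}
Up to a factor $4$, conditioning on a ghost sample is the same as combining sample compression with ordinary, distribution-dependent PAC-Bayes. At the level of learning problems, small CMI is the same as differential privacy for all but a few examples.

Several questions remain. The best constant in \eqref{eq:pipre} lies between $2$ and $4$. Our constructions are not computationally efficient, and it would be useful to find the pinned examples of a practical algorithm from a modest number of retrainings. The bound on disclosures in Theorem~\ref{th:dp} uses that excess risk is nonnegative, so it does not cover improper learners that compete only with a smaller class. Finally, we do not know whether evaluated CMI has a comparable description.

\appendix
\section{Glossary}\label{app:glossary}
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Notation}&\textbf{Description}\\\midrule
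$Z$, $Z'$&Training sample and ghost sample\\
$z^s$&Sample taking $z_i$ where $s_i=0$ and $z_i'$ where $s_i=1$\\
$A|z$, $\hf$&Output distribution of $A$ on $z$, and a draw from $A|Z$\\
$\pi|\langle z,z'\rangle$&Almost exchangeable prior\\
$g$, $G_r$&Pinned prior, and its sum with discount $r^{-|T|}$\\
$\hT$, $\Res(\hT)$&Selection, and the divergence of the hidden examples from fresh ones\\
$\PI^r_\cD(A)$&Infimum of $\E|\hT|\log r+\Res(\hT)$ over selections\\
$X\stochleq_\eta Y$&$\E\,e^{\eta(X-Y)}\le1$\\
\bottomrule
\end{tabular}
\end{center}

\section{Omitted proofs}\label{app:proofs}
\subsection{Proof of main technical Lemma~\ref{lem:main}}\label{app:lemma}
Let $\cN$ be the operator on $L^2(\cD^n)$ that resamples each coordinate with probability $1/2$, so that $(\cN h)(z)=\E[h(Z^S)\mid Z=z]$. It is a self-adjoint contraction.

\begin{lemma}\label{lem:noise}
If $u$ is global, then $\E[\sqrt u\,(\cN h)^2]\le\E[h^2]$ for all $h\in L^2(\cD^n)$.
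\end{lemma}
\begin{proof}
We use induction on $n$. For $n=0$, the function $u$ is a number in $[0,1]$ and the claim is clear.

For $n\ge1$, write $z=(y,x)$ with $y\in\cZ^{n-1}$, and let $\cN'$ be the operator for $n-1$ coordinates. Decompose $h(y,x)=h_0(y)+h_1(y,x)$ with $\E_xh_1=0$. Put $a=\cN'h_0$ and $b(\cdot,x)=\cN'h_1(\cdot,x)$. Then $\cN h=a+b/2$ and $\E_xb=0$.

Let $v=\sqrt u$ and $\bar v(y)=(\E_xu(y,x))^{1/2}$. Where $\bar v>0$, the arithmetic--geometric mean inequality gives
\[
(v-\bar v)ab\le\frac{(v-\bar v)^2}{2\bar v}\,a^2+\frac{\bar v}2\,b^2.
\]
Consequently
\[
v\Bigl(a+\frac b2\Bigr)^2=va^2+\bar vab+(v-\bar v)ab+\frac v4b^2\le\frac{v^2+\bar v^2}{2\bar v}\,a^2+\bar vab+\frac{\bar v}2\,b^2+\frac v4\,b^2.
\]
Average over $x$, using $\E_xv^2=\bar v^2$ and $\E_xb=0$:
\begin{equation}\label{eq:onestep}
\E_x\bigl[v(\cN h)^2\bigr]\le\bar va^2+\tfrac12\,\E_x[\bar vb^2]+\tfrac14\,\E_x[vb^2].
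\end{equation}
This also holds where $\bar v=0$, since both sides then vanish.

The function $\bar v^2$ is global on $\cZ^{n-1}$. So is $u(\cdot,x)/4$, for each $x$. The induction hypothesis therefore gives, for each $x$,
\[
\E_y[\bar va^2]\le\E_y[h_0^2],\qquad\E_y[\bar vb^2]\le\E_y[h_1^2],\qquad\E_y[vb^2]\le2\,\E_y[h_1^2].
\]
Averaging \eqref{eq:onestep} over $y$ yields $\E[v(\cN h)^2]\le\E[h_0^2]+(\frac12+\frac12)\E[h_1^2]=\E[h^2]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $U$ be multiplication by the bounded function $u^{1/8}$. Lemma~\ref{lem:noise} says that $\|U^2\cN\|\le1$. The operator $U\cN U$ is self-adjoint, so for every integer $k\ge0$,
\[
\|U\cN U\|^{k+1}=\|(U\cN U)^{k+1}\|=\|U\cN(U^2\cN)^kU\|\le\|U\|^2.
\]
Letting $k\to\infty$ shows that $\|U\cN U\|\le1$.

For $h\in L^2(\cD^n)$ put $h^{\rm sym}(z,z')=\E_Sh(z^S)$. Two independent copies of $S$ agree in each coordinate with probability $1/2$, so $\E[(h^{\rm sym})^2]=\langle h,\cN h\rangle$. Both $\varphi$ and the law of $(Z,Z')$ are invariant under swaps. Hence
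\[
\langle h,\psi\rangle=\E[h(Z)\varphi(Z,Z')]=\E[h^{\rm sym}\varphi]\le\langle h,\cN h\rangle^{1/2}\,\|\varphi\|_2.
\]
Take $h=U^2\psi$. The left side is $\|U\psi\|_2^2$, while $\langle h,\cN h\rangle=\langle U\psi,(U\cN U)U\psi\rangle\le\|U\psi\|_2^2$. Thus $\|U\psi\|_2\le\|\varphi\|_2$, which is the claim.
\end{proof}

\subsection{Corollary~\ref{cor:cmi} for standard Borel spaces}\label{app:general}
Let $P$ be the law of $(Z,\hf)$. For a selection kernel $\sigma$, let $P_T$ be the measure with density $\sigma(T|\cdot)$ with respect to $P$. Let $P_T'$ be the product of the $(z_T,f)$-marginal of $P_T$ with $\cD^{n-|T|}$ on the other coordinates. Both $(P_T)_T$ and $(P_T')_T$ define probability laws for $(Z,\hf,\hT)$, and the residual is the KL divergence of the first from the second.

Choose increasing sequences of finite partitions of $\cZ$ and $\cF$ that generate the $\sigma$-algebras. We use the standard fact that KL divergences computed on such partitions increase to the full divergence. Quantizing $(Z,\hf)$ at level $k$ defines an algorithm $A_k$ and a data distribution $\cD_k$ on finite spaces. The CMI is the mutual information between $S$ and the triple consisting of $Z$, $Z'$ and a draw from $A|Z^S$. Quantizing this triple gives the corresponding triple for $A_k$, so $\CMI_{\cD_k}(A_k)\uparrow\CMI_\cD(A)$. In the same way, the residual $\Res_k(\sigma)$ of the selection that $\sigma$ induces for $A_k$ increases to the residual of $\sigma$.

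The finite case gives $\CMI_{\cD_k}(A_k)\le\E_\sigma|\hT|\log2+\Res_k(\sigma)$ for every $\sigma$. Letting $k\to\infty$ proves $\CMI_\cD(A)\le\PI^2_\cD(A)$.

For the other direction, the finite case provides kernels $\sigma_k$, constant on the cells of level $k$, such that
\[
\E_{\sigma_k}|\hT|\log4+\Res_l(\sigma_k)\le4\cdot\CMI_\cD(A)\qquad\text{for all }l\le k.
\]
The selection kernels form a bounded, closed, convex subset of $L^2(P)^{2^n}$. So a subsequence of $(\sigma_k)$ converges weakly to a selection kernel $\sigma$. For fixed $l$, the level-$l$ joint laws converge along this subsequence. By lower semicontinuity of KL divergence, the last display holds with $\sigma$ in place of $\sigma_k$. Now let $l\to\infty$.\qed

\subsection{Proof of Proposition~\ref{prop:rs}}\label{app:rs}
Let $t=\lceil n/3\rceil$, and let $q$ be a prime with $q\ge\max\{4n^2,\,2^ne^{4C}\}$. Take $\cZ=\mathbb F_q^2$. Let $\cF$ consist of the $q^t$ polynomials of degree less than $t$, together with a symbol $\bot$. If the $n$ input points are distinct and lie on the graph of such a polynomial, $A$ outputs that polynomial, which is unique. Otherwise it outputs $\bot$.

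Two different graphs share at most $t-1<n/3$ points. If three graphs each contained $n$ points of a given set, that set would have at least $3n-3(t-1)>2n$ points. So, given $(z,z')$, the algorithm has at most three possible outputs on the samples $z^s$, counting $\bot$. Thus $\CMI_\cD(A)\le\log3$ for all $\cD$.

There are at most $2^nq^{t-1}$ pairs $(T,z_T)$ with $|T|<t/2$. By averaging over polynomials, some polynomial $f$ has $W(f|T,z_T)\le2^n/q$ for all these pairs. Let $\cD$ be uniform on its graph. Then $\hf=f$ with probability at least $1-n^2/q\ge3/4$. If $\E|\hT|\le n/12$, Markov's inequality gives $|\hT|<t/2$ with probability at least $1/2$. The KL term is $-\log W(\hf|\hT,Z_{\hT})\ge0$, and with probability at least $1/4$ it is at least $\log(q/2^n)\ge4C$.\qed

\subsection{Proof of Theorem~\ref{th:dp}}\label{app:dp}
We first bound the cost of hiding each training example among many ghost examples.

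\begin{lemma}\label{lem:table}
Let $m\ge4$. Let $X$ be a table of i.i.d.\ examples from $\cD$ with $n$ nonempty rows, each of length at most $m$. Let $J$ pick one cell from each row, uniformly and independently, and let $\hf\sim A|X_J$. Then $I(\hf;J\mid X)\le2\log_2(m)\cdot\CMI_\cD(A)$.
\end{lemma}
\begin{proof}
For a pinned prior $g$, put $\tilde\pi(f|X)=\E_J\sum_Tg_T(f|(X_J)_T)$. Its total mass $Y$ has $\E\,Y\le1$, and $\tilde\pi(f|X)\ge G_m(f|X_j)$ for every $j$. Mutual information is at most the expected divergence from any prior, so
\[
I(\hf;J\mid X)\le\E\,\dkl{A|X_J}{\tilde\pi/Y}\le\E\,\dkl{A|Z}{G_m|Z}.
\]
By \eqref{eq:variational}, the infimum of the right side over $g$ is $\PI^m_\cD(A)\le\frac{\log m}{\log4}\PI_\cD^4(A)$. Now apply Corollary~\ref{cor:cmi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dp}(a)]
The bound on $N$ follows from the choice of parameters. By Jensen's inequality $\sum_fa(f,T)^\gamma$ is finite. So the total weight in step 3 is finite, and it is positive exactly when a transversal exists.

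\medskip\noindent\emph{Privacy.} Changing one validation example changes each weight by a factor of at most $e^{\lambda/n_V}$. It therefore changes each probability by a factor of at most $e^{2\lambda/n_V}\le e^\varepsilon$.

Now fix a cell $i$ of the table and a set $O$ of outputs with $i\notin T$. Condition on which of the other cells are kept. Superscripts $+$ and $-$ indicate whether $i$ is kept. The output law $P^-$ does not depend on the example in cell $i$. We claim that
\begin{equation}\label{eq:oneside}
P^+(O)\le4P^-(O)+e^{-\gamma}.
\end{equation}
If there is no transversal even when $i$ is kept, then $P^+=P^-$. Otherwise, call $(f,T)\in O$ \emph{heavy} if $a^+(f,T\cup\{i\})>a^+(f,T)/\gamma$. A heavy pair satisfies
\[
w^+(f,T\cup\{i\})\ge(c/\gamma)^\gamma w^+(f,T)=e^\gamma w^+(f,T).
\]
The map $(f,T)\mapsto(f,T\cup\{i\})$ is injective on $O$, so the heavy pairs have total $P^+$-probability at most $e^{-\gamma}$. Any other pair in $O$ satisfies
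\[
a^-(f,T)=a^+(f,T)-a^+(f,T\cup\{i\})\ge(1-1/\gamma)\,a^+(f,T),
\]
and hence $w^-(f,T)\ge w^+(f,T)/4$. Since $w^-\le w^+$ everywhere, removing $i$ cannot increase the total weight. Thus $P^+(f,T)\le4P^-(f,T)$ for these pairs, which proves \eqref{eq:oneside}.

Let $p_0$ be the average of $P^-(O)$ over the choices for the other cells. Whatever example is in cell $i$,
\[
(1-q)\,p_0\le\Prob(B(z)\in O)\le(1+3q)\,p_0+qe^{-\gamma}.
\]
Privacy follows, because $(1+3q)/(1-q)\le e^{5q}\le e^\varepsilon$ and $e^{-\gamma}\le\delta$.

\medskip\noindent\emph{Accuracy and number of disclosures.} Fix $\cD\in\cP$. Note that $\gamma\ge6$, $c\ge16$, $\kappa\ge16$ and $ne^{-\gamma}\le\alpha\min\{K,1\}$.

The number $m_l$ of kept cells in row $l$ is binomial with mean $2c^3$. By Chernoff's bounds, all $m_l$ lie in $[c^3,4c^3]$ except with probability $2ne^{-c^3/4}\le e^{-2\gamma}$. The exceptional event contributes at most $e^{-6}\alpha$ to the excess risk. Since $|T|\le n$, it contributes at most $e^{-6}K$ to the expected number of disclosures. From now on, condition on a set of kept cells with all $m_l\in[c^3,4c^3]$. The kept examples form a table $X$ as in Lemma~\ref{lem:table}.

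With $J$ a uniform transversal, define
\[
\Gamma(f,T)=\Bigl(c^{|T|}\,\E_J\bigl[\mathbf 1\{T\subseteq J\}\,A(f|X_J)^{1/\gamma}\bigr]\Bigr)^\gamma,\qquad\tilde\Gamma(f,T)=e^{\kappa|T|}\,\Gamma(f,T).
\]
Given $X$ and $V$, the output of $B$ has law $Q\propto\Gamma\,e^{-\lambda\ell(f;V)}$. We need two facts about $\Gamma$.

First, Jensen's inequality conditional on $T\subseteq J$ gives $\sum_f\Gamma(f,T)\le\bigl(c^{|T|}\,\Prob(T\subseteq J)\bigr)^\gamma$. Only sets with at most one kept cell per row contribute, and $e^\kappa=c^\gamma$. Hence
\begin{equation}\label{eq:mass}
\sum_{f,T}\tilde\Gamma(f,T)\le\prod_{l=1}^n\Bigl(1+m_l\Bigl(\frac{c^2}{m_l}\Bigr)^\gamma\Bigr)\le(1+c^{3-\gamma})^n\le\exp(ne^{-\gamma})\le e^K.
\end{equation}

Second, fix $X$, let $\hf\sim A|X_J$, and let $P(f)=\E_JA(f|X_J)$ be its law. If $P(f)>0$, then Bayes' rule and Jensen's inequality give
\[
\E_JA(f|X_J)^{1/\gamma}=P(f)\,\E\bigl[A(f|X_J)^{1/\gamma-1}\bigm|\hf=f\bigr]\ge P(f)\exp\Bigl(\bigl(\tfrac1\gamma-1\bigr)\E\bigl[\log A(f|X_J)\bigm|\hf=f\bigr]\Bigr).
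\]
Equivalently, $\log\frac{P(f)}{\Gamma(f,\emptyset)}\le(\gamma-1)\,\E\bigl[\log\frac{A(f|X_J)}{P(f)}\bigm|\hf=f\bigr]$. Regard $P$ as a law on pairs $(f,\emptyset)$. Averaging over $f$ and $X$ and using Lemma~\ref{lem:table},
\begin{equation}\label{eq:comparator}
\E\,\dkl{P}{\Gamma}\le(\gamma-1)\,I(\hf;J\mid X)\le2\gamma K\log_2(4c^3)\le7\gamma K\log_2c\le10.1\,K\kappa.
\end{equation}

The Gibbs distribution $Q$ minimizes $\lambda\,\E_Q\ell(f;V)+\dkl{Q}{\Gamma}$. Comparing it with $P$, and using $\dkl{Q}{\Gamma}=\dkl{Q}{\tilde\Gamma}+\kappa\,\E_Q|T|$, we get
\[
\lambda\,\E_Q\ell(f;V)+\dkl{Q}{\tilde\Gamma}+\kappa\,\E_Q|T|\le\lambda\,\E_P\ell(f;V)+\dkl{P}{\Gamma}.
\]
By \eqref{eq:jensen} we also have
\[
\lambda\,\E_Q\bigl[\ell(f;\cD)-\ell(f;V)\bigr]-\dkl{Q}{\tilde\Gamma}\le\log\sum_{f,T}\tilde\Gamma(f,T)\,e^{\lambda(\ell(f;\cD)-\ell(f;V))}.
\]
The sample $V$ is independent of $\tilde\Gamma$. By Jensen's inequality, Hoeffding's lemma and \eqref{eq:mass}, the last logarithm has expectation at most $K+\lambda^2/(8n_V)$. Moreover, the expectation of $\E_P\ell(f;V)$ is the risk of $A$, because $X_J\sim\cD^n$ is independent of $V$.

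Add the two inequalities, take expectations, and subtract $\lambda\inf_f\ell(f;\cD)$. Writing $R$ for the conditional excess risk of $B$ and using \eqref{eq:comparator}, we obtain
\[
\lambda R+\kappa\,\E|T|\le\lambda\alpha+10.1\,K\kappa+K+\frac{\lambda^2}{8n_V}\le\frac{17}8\,\lambda\alpha.
\]
The last step uses $\lambda\alpha=11K\kappa$, $\kappa\ge16$ and $n_V\ge\lambda/\alpha$. Both terms on the left are nonnegative, so $R\le\frac{17}8\alpha$ and $\E|T|\le\frac{187}8K$. Adding the contribution of the exceptional event leaves these below $3\alpha$ and $24K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dp}(b)]
Let $p$ and $p'$ be the laws of the output $o=(f,T)$ on two inputs that differ only in entry $i$. We first bound $\sum_o(\sqrt{p(o)}-\sqrt{p'(o)})^2$. Outputs with $i\in T$ contribute at most $p(i\in T)+p'(i\in T)$.

For the other outputs, take numbers $a\ge b\ge0$ and put $\bar a=\min\{a,e^\varepsilon b\}$. Then
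\[
(\sqrt a-\sqrt b)^2\le(\sqrt{\bar a}-\sqrt b)^2+(a-\bar a)\le\frac{\varepsilon^2}4\,a+(a-e^\varepsilon b)_+.
\]
By Definition~\ref{def:dp}, the sum of $(p(o)-e^\varepsilon p'(o))_+$ over outputs with $i\notin T$ is at most $\delta$. The same holds with $p$ and $p'$ exchanged. Therefore
\begin{equation}\label{eq:hellinger}
\sum_o\bigl(\sqrt{p(o)}-\sqrt{p'(o)}\bigr)^2\le p(i\in T)+p'(i\in T)+\frac{\varepsilon^2}2+2\delta.
\end{equation}

The logarithmic Sobolev inequality on the cube \citep{Gross75} states that every $h:\{0,1\}^N\to\mathbb R$ satisfies
\[
\E_S\Bigl[h(S)^2\log\frac{h(S)^2}{\E\,h^2}\Bigr]\le\frac12\sum_{i=1}^N\E_S\bigl(h(S)-h(S^{\oplus i})\bigr)^2,
\]
where $S^{\oplus i}$ is $S$ with bit $i$ flipped. Apply it to $h(s)=\sqrt{B(o|Z^s)}$, sum over $o$, and average over $Z,Z'\sim\cD^N$. The left side becomes $\CMI_\cD(B)$. By \eqref{eq:hellinger}, the right side is at most $k+N(\varepsilon^2/4+\delta)$. Discarding $T$ from the output can only decrease the CMI.
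\end{proof}

\end{document}
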